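\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Papp--Wattenhofer Theorem on Debt Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{debt swap}, two banks of a financial network trade one incoming claim each. Papp and Wattenhofer proved that in the Eisenberg--Noe model (proportional payments, no default costs, maximal clearing vector), no swap strictly increases the assets of both banks. Their proof and its later generalization both cut the network open and trace payments through auxiliary networks.

We prove the theorem in two short steps, without any auxiliary network. Suppose that both banks gain. Summing the clearing equations over all banks that gain shows that these banks were in default and owed money only to each other, and this is impossible under a maximal clearing vector. The same two steps cover trades among any number of creditors, as well as proportional shocks. In the absence of shocks, the argument also extends to monotone payment rules that stay attached to the traded contracts.
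\end{abstract}

\section{Introduction}

What a bank can pay to its creditors depends on what it collects from its debtors. The model of Eisenberg and Noe \cite{EN} describes this circular dependence by a fixed-point equation: every bank pays as much of its debt as it can, divides the payment proportionally, and incurs no extra cost if it defaults. The outcome is taken to be the greatest fixed point.

Banks may try to improve this outcome by trading claims. Papp and Wattenhofer \cite{PW} introduced the \emph{debt swap}, in which two creditors exchange claims of equal face value, and called a swap \emph{positive} if both creditors strictly benefit. Their central theorem says that in the model above, a swap never raises the assets of both. The apparent difficulty is that a swap can create and destroy cycles of debt, and so change payments throughout the network. A creditor might even collect less on its new claim and be compensated along some other route.

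Our goal is a proof that does not follow these routes at all. We look at the set of \emph{all} banks whose assets increase, which we call the winners. If both creditors are winners, then the swap only moves claims within this set, so it disappears when we add up the clearing equations of the winners. The resulting identity forces every winner to be in default before the swap and to owe money only to winners. Such a group could have circulated more money to begin with, so the original fixed point was not the greatest.

The proof uses only the clearing equations and the fact that a stochastic matrix has a stationary distribution. It does not depend on the number of traded claims or of trading creditors. A few more lines give the second impossibility theorem of \cite{PW}, for shocks that scale down the funds of all banks by a common factor. Finally, for networks without shocks, we adapt the proof to monotone payment rules, assuming that a contract keeps its payment function when it is traded.

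\section{Related Work}

We know of two earlier proofs of the theorem. The original one \cite[Section 4 and Appendices A, B]{PW} replaces the swapped contracts by new sources and sinks, and establishes monotonicity, non-expansivity and concavity properties of the resulting network. It then distinguishes three cases according to the payments on the swapped contracts. The hardest case decomposes the payments over four further auxiliary networks. Proportional shocks require a second pass through this analysis.

Froese, Hoefer and Wilhelmi \cite[Theorem 3.7]{FHW} extend the theorem without shocks to monotone payment rules. They also cut the swapped contracts, and in addition split each of the two creditors into a source and a sink. Their proof rests on lemmas for monotonicity, non-expansivity and the equivalence of the split networks, followed by a technical lemma on the effect of extra funds at the new sources. Our proof needs none of these constructions or lemmas.

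Related impossibility results for claims trades under maximal clearing \cite[Proposition 3]{HVW}, \cite[Proposition 1]{HHW} are obtained by reduction to the swap theorem. Besting, Hoefer and Huth \cite{BHH} study such trades under minimal clearing, which we do not consider.

Several of our ingredients are known. Both earlier proofs end by contradicting maximality, and the perturbation used for this in \cite{PW} is in effect a stationary vector of a two-state Markov chain. Our Lemma \ref{lem:closed} is a known property of the maximal clearing vector, stated for sink components by Calafiore, Fracastoro and Proskurnikov \cite[Lemma 1]{CFP}. The eigenvector argument by which we prove it also underlies the ``flooding'' step of \cite{BHH}. Conservation of money over a set of banks is already used in \cite{EN}. Summing over the set where one solution exceeds another is a standard way to compare solutions of monotone conservative systems; see \cite{CT} for a closely related principle. Our contribution is the observation that this sum eliminates the swap, which reduces the whole theorem to Lemma \ref{lem:closed}.

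\section{Model and definitions}

\subsection{Financial networks}\label{sec:model}

A network $G$ has a finite set $B$ of banks. Bank $u$ has \emph{funds} $e_u\ge 0$ and owes a finite amount $l_{u,v}\ge 0$ to bank $v$, with $l_{u,u}=0$. Its total liability is $l_u=\sum_v l_{u,v}$. We write $q_{u,v}=l_{u,v}/l_u$ for the share owed to $v$, with $q_{u,v}=0$ if $l_u=0$. For $S\subseteq B$, let $q_{u,S}=\sum_{v\in S}q_{u,v}\in[0,1]$.

A bank with assets $x_u$ pays $\min(x_u,l_u)$ in total, divided according to these shares. The consistent asset vectors are therefore the fixed points in $\mathbb{R}_{\ge0}^B$ of the map
\[
\Phi(x)_v=e_v+\sum_{u\in B}q_{u,v}\,\min(x_u,l_u).
\]
They correspond to the clearing vectors of \cite{PW} through the recovery rates $r_u=\min(1,x_u/l_u)$, with $r_u=1$ if $l_u=0$.

The map $\Phi$ is order-preserving and bounded. By Tarski's theorem \cite{Tarski}, it has a greatest fixed point $a$, and every $x\ge0$ with $x\le\Phi(x)$ satisfies $x\le a$. As in \cite{PW}, we take $a$ as the \emph{solution} of $G$ and call $a_u$ the \emph{assets} of $u$. Bank $u$ is \emph{in default} if $a_u<l_u$.

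\subsection{Shock models}

In the \emph{base model} there is no shock, and bank $v$ evaluates the network by the number $a_v$. In the \emph{proportional shock model}, we consider for each $\lambda\in[0,1]$ the network $G_\lambda$ with funds $(1-\lambda)e$ and unchanged liabilities. Bank $v$ then evaluates $G$ by its \emph{shock function} $f_v$, where $f_v(\lambda)$ denotes its assets in $G_\lambda$.

\subsection{Swaps and reassignments}

Primes always refer to the network $G'$ after an operation.

\begin{definition}[Swap \cite{PW}]
Let $u_1,u_2,v_1,v_2$ be distinct banks with $l_{u_1,v_1}=l_{u_2,v_2}=d$ and $l_{u_1,v_2}=l_{u_2,v_1}=0$. The \emph{swap} sets $l'_{u_1,v_2}=l'_{u_2,v_1}=d$ and $l'_{u_1,v_1}=l'_{u_2,v_2}=0$, and changes nothing else.
\end{definition}

All that matters for us is that claims change hands within a fixed group of creditors.

\begin{definition}[Reassignment]
Let $A\subseteq B$ be a nonempty set of \emph{acting banks}. A \emph{reassignment} among $A$ produces a network $G'$ with the same banks and funds as $G$ such that, for every $u\in B$,
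\[
l'_{u,v}=l_{u,v}\quad\text{for all } v\notin A,
\qquad\text{and}\qquad
\sum_{v\in A}l'_{u,v}=\sum_{v\in A}l_{u,v}.
\]
\end{definition}

A swap is a reassignment among $A=\{v_1,v_2\}$. The portfolio swaps of \cite{PW}, where two creditors exchange several claims, are also reassignments. So are their debt reorganizations, where several creditors permute claims. Directly from the definition, every reassignment satisfies
\begin{equation}\label{eq:inv}
l'_u=l_u \quad\text{and}\quad q'_{u,S}=q_{u,S}
\qquad\text{for all } u\in B \text{ and all } S\supseteq A.
\end{equation}

\begin{definition}[Positivity]
A reassignment is \emph{positive} in the base model if $a'_v>a_v$ for every $v\in A$. It is \emph{positive} in the proportional shock model if every $v\in A$ has $f'_v(\lambda)\ge f_v(\lambda)$ for all $\lambda$, with strict inequality for some $\lambda$ that may depend on $v$.
\end{definition}

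\section{Swapping with proportional payments}

\subsection{A property of financial systems}

Call a nonempty set $S\subseteq B$ \emph{closed} if $q_{u,S}=1$ for all $u\in S$. We need one known fact about such sets, and we include its proof.

\begin{lemma}[Closed sets]\label{lem:closed}
Every closed set contains a bank that is not in default.
\end{lemma}

\begin{proof}
If $S$ is closed, then the matrix $Q=(q_{u,v})_{u,v\in S}$ is stochastic, so it has a stationary distribution $\pi$.\footnote{The rows of $Q-I$ sum to zero, so $yQ=y$ for some row vector $y\neq0$. Then $|y|\le|y|Q$ entrywise. Both sides have the same sum, so they are equal, and we obtain $\pi$ by normalizing $|y|$.} Extend $\pi$ by zero outside $S$. No debt leaves $S$, so $\sum_u \pi_u q_{u,v}=\pi_v$ for all $v\in B$.

Suppose that $\varepsilon=\min_{u\in S}(l_u-a_u)$ is positive. Then $\min(a_u+\varepsilon\pi_u,l_u)=\min(a_u,l_u)+\varepsilon\pi_u$ for all $u\in B$. Hence $\Phi(a+\varepsilon\pi)=a+\varepsilon\pi$, although $a$ is the greatest fixed point.
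\end{proof}

\subsection{The winners of a swap}

The \emph{winners} of a reassignment are the banks in
\[
W=\{u\in B : a'_u>a_u\}.
\]
An example from \cite{PW} shows that there can be winners even if no acting bank loses. Take unit debts $u_1\to v_1$, $u_2\to v_2$ and $v_1\to v_2$, and let $e_{u_1}=\frac12$ and $e_{u_2}=1$ be the only funds. Swapping the first two debts changes $(a_{v_1},a_{v_2})$ from $(\frac12,\frac32)$ to $(1,\frac32)$. Here the only winner $v_1$ was in default, and it passes its whole gain on to its partner. The next lemma says that this is the general pattern.

\begin{lemma}[Winners]\label{lem:winners}
Consider a reassignment among $A$ with $a'_v\ge a_v$ for all $v\in A$. Then every winner $u$ is in default in $G$ and satisfies $q_{u,W\cup A}=1$.
\end{lemma}

\begin{proof}
Let $S=W\cup A$, and denote the changes in the assets and in the total payment of $u$ by
\[
g_u=a'_u-a_u,\qquad h_u=\min(a'_u,l_u)-\min(a_u,l_u).
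\]
We have $0\le h_u\le g_u$ on $W$, and $h_u\le0$ outside $W$. By assumption, $g_u=0$ on $S\setminus W$. Sum the fixed-point equations of $G'$ and of $G$ over $S$, and subtract. By \eqref{eq:inv}, this gives the second equality in
\begin{equation}\label{eq:sum}
\sum_{u\in W}g_u\;=\;\sum_{v\in S}g_v\;=\;\sum_{u\in B}q_{u,S}\,h_u\;\le\;\sum_{u\in W}q_{u,S}\,h_u\;\le\;\sum_{u\in W}g_u .
\end{equation}
The two ends agree and the last inequality holds term by term, so $q_{u,S}\,h_u=g_u>0$ for every $u\in W$. As $h_u\le g_u$, this forces $q_{u,S}=1$. It also gives $h_u>0$, which requires $a_u<l_u$.
\end{proof}

\subsection{Impossibility in the base model}

The theorem of Papp and Wattenhofer now follows at once.

\begin{theorem}\label{th:base}
In the networks of Section \ref{sec:model}, no reassignment is positive in the base model. In particular, no swap gives both $a'_{v_1}>a_{v_1}$ and $a'_{v_2}>a_{v_2}$.
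\end{theorem}

\begin{proof}
Positivity means that $A\subseteq W$. By Lemma \ref{lem:winners}, $W$ is then a closed set of $G$ whose banks are all in default. This contradicts Lemma \ref{lem:closed}.
\end{proof}

\subsection{Consequences for proportional shocks}

Under proportional shocks, different acting banks could gain at different values of $\lambda$, so Theorem \ref{th:base} does not apply directly. It suffices, however, to pool the winners over all $\lambda$.

\begin{theorem}\label{th:shock}
In the networks of Section \ref{sec:model}, no reassignment, and hence no swap, is positive in the proportional shock model.
\end{theorem}

\begin{proof}
Suppose that a reassignment among $A$ is positive. Let $W_\lambda$ be the set of winners when we pass from $G_\lambda$ to $G'_\lambda$, and let $U=\bigcup_\lambda W_\lambda$. By positivity, $A\subseteq U$ and Lemma \ref{lem:winners} applies for every $\lambda$. The shares $q_{u,v}$ do not depend on $\lambda$, so $U$ is closed, and each of its banks is in default in some $G_\lambda$.

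Let $x$ be the solution of $G_1$, the network without funds, and let $\Phi_\lambda$ be the map of $G_\lambda$. Since $x=\Phi_1(x)\le\Phi_\lambda(x)$, the vector $x$ is at most the solution of $G_\lambda$ for every $\lambda$. Thus all banks of $U$ are in default in $G_1$, contradicting Lemma \ref{lem:closed}.
\end{proof}

The proof remains valid if the vectors $(1-\lambda)e$ are replaced by any family of nonnegative fund vectors, provided that $G$ and $G'$ are compared under the same vector each time. It does not apply to the worst-case shock models of \cite{PW}, which do admit positive swaps. There, a bank compares only its minimum assets over all shocks of a given size, so it may accept a loss under a particular shock.

\section{Swapping with monotone payments}

To compare with \cite{FHW} in its full generality, we now drop proportionality. We keep maximal clearing, and there are no default costs and no shocks. The preceding results do not depend on this section.

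Each contract $c$ has a debtor, a creditor, a weight $l_c$ and a nondecreasing \emph{payment function} $p_c:\mathbb{R}_{\ge0}\to[0,l_c]$ of the debtor's assets. There are finitely many contracts, and parallel ones are allowed. The payment functions of the contracts with debtor $u$ sum to $\min(t,l_u)$, where $l_u$ is their total weight. Let $P_{u,S}(t)$ be the amount that $u$ pays to the banks of $S$ when it has assets $t$. This function is nondecreasing. It is also $1$-Lipschitz, because its increments are at most those of $\min(t,l_u)$. The solution $a$ is the greatest fixed point of the continuous, order-preserving map
\[
\Phi(x)_v=e_v+\sum_{u\in B}P_{u,\{v\}}(x_u).
\]
A reassignment now moves some contracts between creditors in $A$. As in \cite{FHW}, every contract keeps its debtor and its payment function, so $P'_{u,S}=P_{u,S}$ whenever $S\supseteq A$.

In place of a stationary distribution we use Brouwer's theorem: a continuous map from a simplex to itself has a fixed point.

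\begin{theorem}\label{th:mono}
With monotone payment functions that stay attached to their contracts, no reassignment is positive in the base model.
\end{theorem}

\begin{proof}
Suppose that $A\subseteq W$. Let $g=a'-a$ and $D_u(t)=P_{u,W}(a_u+t)-P_{u,W}(a_u)$ for $t\ge -a_u$. Summing the fixed-point equations over $W$ gives, as in \eqref{eq:sum},
\[
\sum_{u\in W}g_u=\sum_{u\in B}D_u(g_u)\le\sum_{u\in W}D_u(g_u)\le\sum_{u\in W}g_u .
\]
So every winner has $D_u(g_u)=g_u$. Since $D_u$ is $1$-Lipschitz and $D_u(0)=0$, it follows that $D_u(t)=t$ on all of $[0,g_u]$.

Let $\varepsilon=\min_{u\in W}g_u>0$, and let $K$ be the simplex of nonnegative vectors that are supported on $W$ and sum to $\varepsilon$. For $y\in K$, the vector $T(y)=\Phi(a+y)-\Phi(a)$ is nonnegative. Its sum over $W$ is $\sum_{u\in W}D_u(y_u)=\varepsilon$, and its sum over $B$ is at most $\varepsilon$ because each $P_{u,B}$ is $1$-Lipschitz. Hence $T$ maps $K$ to itself and has a fixed point $y\in K$. Then $\Phi(a+y)=a+y$, although $a$ is the greatest fixed point.
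\end{proof}

The funds of $G'$ enter this proof only through their total over $W$. The theorem therefore still holds if the acting banks also transfer funds among themselves, which includes the claims trades of \cite[Proposition 3]{HVW}.

\section{Conclusion}

Under maximal clearing and without default costs, a single sum explains why a swap cannot raise the assets of both creditors. The winners as a group would receive nothing extra from outside. They would have to finance their gains by paying each other more, and they could already have raised these payments before the swap.

The proof also shows where the absence of default costs is needed. With such costs, a bank that escapes default can raise its payments by more than its additional income, so the inequality $h_u\le g_u$ behind \eqref{eq:sum} fails. Positive swaps do exist in that setting \cite[Section 4.3]{PW}.

\end{document}
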